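# Unlabeled Transitions Change the Label Complexity of Offline Reinforcement Learning: Sharp Rates for State-Based Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline reinforcement learning (RL), trajectories are often cheap and reward labels expensive. Existing guarantees for data sharing first estimate the reward, so their label counts grow with the complexity of the reward class. We show that this cost can be avoided when the reward depends on the state reached. We assume Bellman closure and single-policy coverage, and let $q$ and $p$ be the entropy exponents of the Bellman and reward classes. With enough unlabeled data, the number of labeled trajectories needed for accuracy $\epsilon$ is
$$\tilde\Theta\big(\epsilon^{-2-p(q-1)_+/(p+q)}\big),$$
compared with $\epsilon^{-2-q}$ without unlabeled data. For $q<1$ the label rate is parametric, however large the reward class is. If the learner may choose which transitions to label, it is parametric for every continuous kernel, with no condition on the eigenvalues. For Matérn kernels we obtain the minimax rate jointly in the labeled and unlabeled sample sizes.

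## 1 Introduction

Offline RL learns a policy from logged trajectories. Logging is usually automatic, while rewards may have to be assigned by hand. Data sharing methods therefore impute the missing rewards and run offline RL on the enlarged dataset (Yu et al., 2022; Hu et al., 2023).

Lai, Chang and Wu (2025) analyze this approach with kernels. For a kernel of finite rank, under uniform coverage, their error decays as $N_1^{-1/2}$ in the number $N_1$ of labeled trajectories. Labeled data alone give the same exponent. For kernels of infinite rank, they show that their coverage assumption cannot hold (their Remark 4.9). Their experiment with such a kernel nevertheless fits an $N_1^{-1/2}$ curve. This leaves a basic question.

*Can unlabeled transitions make a nonparametric RL problem parametric in the number of labels, and exactly when?*

If the reward depends freely on the action, the problem contains a nonparametric contextual bandit in which transitions play no role. We study rewards that depend on the state, as they do in goal-reaching tasks and in both experiments of Lai et al. Planning then uses the reward $r$ only through its transition average $\mathbb Pr$. We show that unlabeled data make this average much cheaper to learn than $r$ itself. Our contributions are as follows.

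- **Sharp label complexity:** We determine the label complexity up to logarithms, including its dependence on the horizon and on coverage. It has a phase transition at $q=1$, which corresponds to eigenvalue decay $j^{-2}$.
- **Parametric rates for every kernel:** When labels can be chosen, $\tilde O(R^2H^2/\epsilon^2)$ labels per step suffice, where $R$ is the closure radius and $H$ the horizon. The dimension, the spectrum and the reward class do not appear.
- **Low-rank MDPs:** Lai et al. propose this setting for future work. We show that the sizes of the feature class and of the reward class are paid for entirely by unlabeled data.
- **A polynomial-time variant:** For eigenvalue decay faster than $j^{-2}$, kernel ridge regression attains the parametric label rate if pessimism about the reward is applied after the Bellman backup.

## 2 Related Works

Table 1 lists the label requirements. Our upper bounds assume a sufficiently large unlabeled sample, quantified in Theorem 4.4.

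**Table 1.** Labels per step for suboptimality $\epsilon$. Here $\alpha=\epsilon/H$, and $C$ is the single-policy concentrability.

| Result | Setting | $N_1$ |
|---|---|---|
| Lai et al. (2025) | known kernel of rank $d$, uniform coverage $c_{\min}$, general rewards | $\tilde O(d\,c_{\min}^{-1}\alpha^{-2})$ |
| Theorem 4.5 | smooth classes, no unlabeled data | $\Omega(C\alpha^{-2-q})$ |
| Theorem 4.5 | smooth classes, $q\le1$ | $\tilde\Theta(C\alpha^{-2})$ |
| Theorem 4.5 | smooth classes, $q>1$ | $\tilde\Theta(C\alpha^{-2-p(q-1)/(p+q)})$ |
| Corollary 4.6 | any continuous kernel, chosen labels | $\tilde O(R^2\alpha^{-2})$ |
| Corollary 4.6 | rank $d$, unknown features | $\tilde\Theta(Cd\alpha^{-2})$ |

### 2.1 Offline Reinforcement Learning

Our planning step uses pessimistic evaluation over a confidence set, following Xie et al. (2021) and Zanette and Wainwright (2022). The polynomial-time variant builds on pessimistic value iteration (Jin et al., 2021) and on minima over perturbed ensembles (Nguyen-Tang and Arora, 2023).

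The envelopes of Section 4.1 relax pushforward coverage (Xie and Jiang, 2021; Amortila et al., 2024). Hu and Simchi-Levi (2026) exploit bounded transition densities in online Sobolev RL. Their density bound follows from a pointwise RKHS assumption that is stronger than the closure assumed here.

### 2.2 Offline Data Sharing

Hu et al. (2023), Lai et al. (2025) and Zhu et al. (2025) impute a pointwise lower confidence bound on the reward and pay for its width. Kong and Yang (2022) choose labels actively. Their query count depends on the reward class and not on the dynamics, whereas our parametric bounds have the opposite dependence.

Sharing feedback through an intermediate outcome is a known idea in bandits with *known* outcome distributions. There the regret is controlled by their envelope (McMahan and Streeter, 2009) or their $\chi^2$ capacity (Eldowa et al., 2024). Kallus and Mao (2020) study related efficiency gains from surrogate outcomes. In our problem the outcome distributions are unknown, and the assumptions do not allow them to be estimated in total variation. We replace them by balancing weights, in the spirit of Zubizarreta (2015), and test balance on threshold sets, as in Yatracos (1985).

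## 3 Background

### 3.1 Episodic Markov Decision Process

The state space $\mathcal S$ is compact metric, the action set $\mathcal A$ is finite, and $\mathcal Z=\mathcal S\times\mathcal A$. All functions are Borel. Step $h\in[H]$ has an unknown transition kernel $\mathcal P_h$, and $\mathbb P_hv(z)=\int v\,d\mathcal P_h(\cdot|z)$.

The reward of step $h$ is $r_h(s_{h+1})$. The function $r_h$ is an unknown member of a known class $\mathcal R$ of maps $\mathcal S\to[0,1]$. Rewards of the current state take this form after a shift of the index.

Policies are Markov and may randomize. From a fixed initial state $s_0$, we set
$$V_1^\pi=\mathbb E_\pi\sum_{h}r_h(s_{h+1}),\qquad \operatorname{SubOpt}(\pi)=\sup_{\pi'}V_1^{\pi'}-V_1^\pi .$$

### 3.2 Assumption of Offline Data

We observe $N$ independent trajectories of an unknown behavior policy. Under it, $z_h$ has law $\mu_h$ and $s_{h+1}$ has law $\mu_h'$. A label equals $r_h(s_{h+1})$ plus independent, centered, 1-sub-Gaussian noise. We consider two protocols.

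- **Passive labels:** The first $N_1\le N$ trajectories are labeled, as in Lai et al.
- **Chosen labels:** For each $h$, the learner requests at most $N_1$ labels at logged transitions. Each request has fresh noise.

A policy is **$C$-covered** if, for every $h$, its law of $z_h$ is at most $C\mu_h$.

### 3.3 Function Classes and Kernel Setting

**Assumption 3.1 (Closure).** A known class $\mathcal F$ of functions $\mathcal Z\to[-1,1]$ contains $\mathbb P_hv$ for every $h$ and every $v:\mathcal S\to[-1,1]$.

For a class $\mathcal G$, let $\mathcal G_t\subset\mathcal G$ be a smallest $t$-net in the supremum norm, and let $\mathcal E_{\mathcal G}(t)=\log|\mathcal G_t|$. We assume that $\mathcal E_{\mathcal F}$ and $\mathcal E_{\mathcal R}$ are finite.

In the **kernel case**, $k$ is a continuous kernel with $k(z,z)\le1$ and feature map $\phi$, and
$$\mathcal F=\{f:\|f\|_{\mathcal H_k}\le R,\ \|f\|_\infty\le1\}.$$
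Assumption 3.2 of Lai et al. implies closure with $R=2R_Q$, by subtracting the Bellman backups of $Hv_+$ and $Hv_-$.

**Example 3.2 (Smooth classes).** Let $\mathcal S=[0,1]^m$ and $\mathcal A=\{0,1\}$. Let $\mathcal F$ consist of the functions bounded by one whose two sections lie in a ball of smoothness $m/q$. Let $\mathcal R$ consist of the $[0,1]$-valued functions in a ball of smoothness $m/p$. Each radius is at least twice the norm of the constant $1$.

The balls may be Hölder balls ($p,q>0$) or $L^2$-Sobolev balls ($p,q<2$). The latter correspond to Matérn kernels, with eigenvalues of order $j^{-2/q}$ for $\mathcal F$. In both cases $\mathcal E_{\mathcal F}(t)\lesssim t^{-q}$ and $\mathcal E_{\mathcal R}(t)\lesssim t^{-p}$ (Edmunds and Triebel, 1996).

## 4 Unsupervised Data Sharing

Fix $\epsilon\in(0,H]$, $\delta\in(0,1)$ and $C\ge1$, and put
$$\alpha=\epsilon/H,\qquad\beta=\epsilon/H^2,\qquad\iota=\log(eCH/\delta).$$

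> **Algorithm 1: Data sharing by label propagation**
>
> **Input:** the data, $\mathcal F,\mathcal R,\epsilon,C$, and envelope parameters $\theta,K$.
> 1. Shuffle the trajectories uniformly at random.
> 2. For each $h$, choose a scheme satisfying (1)–(3), without looking at the labels or their positions.
> 3. For each $h$, collect the labels and choose $\hat r_h\in\mathcal R$ satisfying (4), and also (5) in the passive case.
> 4. Relabel all transitions with $\hat r_h$ and return the policy $\hat\pi$ of Appendix A.1.

All choices follow fixed measurable rules. If a step is infeasible, the output is arbitrary.

### 4.1 Envelopes of the Transition Kernel

A label at $s'$ is informative about every pair $z$ that could have led to $s'$. The next definition measures this overlap.

**Definition 4.1.** Let $K\ge1$. The MDP has a **$(\theta,K)$-envelope** if, for each $h$, some measure $\nu$ of mass at most $K$ satisfies
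$$(\mathcal P_h(\cdot|z)-\nu)_+(\mathcal S)\le\theta\quad\text{for all }z.$$
It has an **$L^2$-envelope of size $K$** if, for each $h$, some probability measure $\nu$ dominates every $\mathcal P_h(\cdot|z)$ and satisfies $\int(d\mathcal P_h(\cdot|z)/d\nu)^2d\nu\le K$ for all $z$.

The learner does not know $\nu$. Closure alone forces such measures to exist.

**Proposition 4.2.** Let $\theta\in(0,1]$.

(a) Under Assumption 3.1, there is a $(\theta,K)$-envelope with $K=1+2\int_{\theta/2}^1\mathcal E_{\mathcal F}(t/6)\,dt$.

(b) If every $\mathbb P_h$ has rank at most $d$, one can take $K=d$.

(c) In the kernel case, if $\mathcal H_k$ has an orthonormal basis $\{\sqrt{\sigma_j}\psi_j\}$ with $|\psi_j|\le C_\psi$, one can take $K=RC_\psi\sum_j\sqrt{\sigma_j}$.

(d) In the kernel case, there is always an $L^2$-envelope of size $2R^2$.

*Proof.* See Appendix B.1. Part (a) uses the volume argument of Carl and Triebel (1980). Part (b) is known, and part (d) is an application of Grothendieck's theorem. ∎

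### 4.2 Reward Estimation by Label Propagation

Fix $h$ and drop it from the notation. Write $(z_\tau,s'_\tau)_{\tau\le N}$ for the logged transitions and $\hat{\mathbb E}$ for the average over $\tau$. Let $\mathcal B$ be the family of sets
$$\{z:f(z)-f'(z)>j\beta\},\qquad f,f'\in\mathcal F_\beta,\quad j=0,\dots,\lfloor2/\beta\rfloor .$$
For $B\in\mathcal B$, put $M(B)=\hat{\mathbb E}1_B(z)+1/C$. For passive labels set $W=CK/\alpha$. For chosen labels set $W=2K/\alpha$ and $\theta=\alpha$.

A **scheme** has four parts:

- a probability measure $\lambda$ on $\mathcal Z$;
- sampling rates $u\in[0,\infty)^N$, with $u\equiv1$ for passive labels;
- weights $w:\mathcal Z\times[N]\to[0,W]$;
- remainders $x_B\in[0,1]^N$ for $B\in\mathcal B$.

The weight $w(z,\tau)$ passes the label of transition $\tau$ to the pair $z$. The remainder accounts for transitions that overlap too little to share labels. With $w_B(\tau)=\int_Bw(z,\tau)\lambda(dz)$, we require, for all $B\in\mathcal B$ and $\rho\in\mathcal R$,
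$$\hat{\mathbb E}u\le1,\qquad\lambda(B)\le2M(B),\qquad\hat{\mathbb E}x_B\le4\theta M(B),\tag{1}$$
$$\int_B\hat{\mathbb E}[u\,w(z,\cdot)^2]\,\lambda(dz)\le4\alpha WM(B),\tag{2}$$
$$\big|\hat{\mathbb E}[(1_B(z)-uw_B-x_B)\,\rho(s')]\big|\le9\alpha M(B).\tag{3}$$
Condition (3) ranges over the entire reward class, but it involves no labels.

For chosen labels, make $N_1$ independent draws. Each requests the label of $\tau$ with probability $u_\tau/N$, and requests nothing with the remaining probability. In either protocol, for $v\in\mathbb R^N$, let $Y(v)=N_1^{-1}\sum v_\tau y$, summed over the observed labels $(\tau,y)$. We require
$$\big|Y(w_B)-\hat{\mathbb E}[uw_B\,\hat r(s')]\big|\le17\alpha M(B)\qquad(B\in\mathcal B).\tag{4}$$
Let $\gamma=\alpha/\theta$. For passive labels we also require
$$\big|Y(1_A(s'))-\hat{\mathbb E}[1_A(s')\hat r(s')]\big|\le\gamma\,\hat{\mathbb E}1_A(s')+\alpha/C\tag{5}$$
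for all sets $A=\{\rho-\rho'>4\gamma\}$ with $\rho,\rho'\in\mathcal R_\gamma$.

**Proposition 4.3.** Under the hypotheses of Theorem 4.4, with probability at least $1-\delta$, Steps 2 and 3 are feasible for every $h$, and
$$\big|\hat{\mathbb E}[1_B(z)(\hat r-r)(s')]\big|\le80\alpha M(B)\qquad(B\in\mathcal B).$$

*Proof.* See Appendix B.2. ∎

The estimate $\hat r$ may be far from $r$. Its errors only need to cancel after conditioning on the preceding state and action.

### 4.3 Theoretical Analysis

Let $J=1$ if $\mathcal F$ is convex, and $J=\lceil2\beta^{-2}\log(2|\mathcal A|)\rceil$ otherwise. Let $D=\big(\int_{\alpha/4}^1\sqrt{\mathcal E_{\mathcal R}(t)}\,dt\big)^2$.

**Theorem 4.4.** There are absolute constants $c_0,c_1$ with the following property. Suppose Assumption 3.1 holds and
$$N\ge c_0C\left(\frac{J\mathcal E_{\mathcal F}(\beta)+\iota}{\beta^2}+\frac D{\alpha^2}\right).\tag{6}$$
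Suppose also that one of the following holds.

(i) Labels are passive, there is a $(\theta,K)$-envelope with $\theta\in[\alpha,1]$, and
$$N_1\ge c_0\,C\alpha^{-2}\big(K\iota+\theta\,\mathcal E_{\mathcal R}(\alpha/\theta)\big).$$

(ii) Labels are chosen, there is an $L^2$-envelope of size $K$, and $N_1\ge c_0K\iota\,\alpha^{-2}$.

Then, with probability at least $1-\delta$, Algorithm 1 satisfies $V_1^\pi-V_1^{\hat\pi}\le c_1\epsilon$ for every $C$-covered policy $\pi$.

*Proof.* See Appendix B.3. ∎

Since $\mathcal E_{\mathcal R}(1)=0$, the choice $\theta=\alpha$ removes the reward class from the label count. Optimizing $\theta$ gives the sharp rate.

**Theorem 4.5 (Minimax rate).** Consider the MDPs of Example 3.2 that have a $C$-covered optimal policy, where $H,C\ge2$. Put
$$\kappa=\frac{p\,(q-1)_+}{p+q}.$$
The constants below depend only on the two classes.

(a) With passive labels, $\operatorname{SubOpt}(\hat\pi)\le\epsilon$ is attained with probability $1-\delta$ whenever
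$$N_1\gtrsim C\iota\,(H/\epsilon)^{2+\kappa},\qquad N\gtrsim C\iota\,(H^2/\epsilon)^{2+q}+C(H/\epsilon)^p .$$
For $q=1$, the bound on $N_1$ has an extra factor $\log(eH/\epsilon)$.

(b) For small enough $\epsilon/H$, any passive learner that attains $\operatorname{SubOpt}\le\epsilon$ with probability $4/5$ on all these instances needs
$$N_1\gtrsim C(H/\epsilon)^{2+\kappa},\qquad N\gtrsim C(H/\epsilon)^{2+q}.$$
The first bound holds even with known transitions, and the second even with known rewards. With chosen labels, the second bound remains and $N_1\gtrsim(H/\epsilon)^2$.

*Proof.* See Appendix B.4. ∎

Fix $H$ and $C$, and suppose $q\ne1$ and $p\le q+2$. The last condition holds for every pair of Matérn kernels. The minimax suboptimality with passive labels is then, with no logarithmic loss,
$$\boxed{\ \operatorname{SubOpt}\asymp N_1^{-1/(2+\kappa)}+N^{-1/(2+q)}.\ }$$
We always have $\kappa<\min\{p,q\}$. With enough unlabeled data, this beats both the rate $N_1^{-1/(2+q)}$ of labeled data alone and the rate $N_1^{-1/(2+p)}$ of estimating the reward.

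**Corollary 4.6 (Parametric label rates).** Assume closure and (6). The conclusion of Theorem 4.4 holds in each of the following cases, whatever the reward class.

(a) In the kernel case with chosen labels, if $N_1\gtrsim R^2H^2\iota/\epsilon^2$.

(b) In the setting of Proposition 4.2(c) with passive labels, if $N_1\gtrsim CRC_\psi(\sum_j\sqrt{\sigma_j})H^2\iota/\epsilon^2$.

(c) For transitions of rank at most $d$ with passive labels, if $N_1\gtrsim CdH^2\iota/\epsilon^2$.

For $R,d,H,C\ge2$ and small $\epsilon/H$, parts (a) and (c) are optimal in the worst case up to the factor $\iota$.

*Proof.* Combine Proposition 4.2 with Theorem 4.4 at $\theta=\alpha$. Appendix B.4 gives the lower bounds. ∎

**Remark 4.7.** Part (b) covers the three spectral regimes of Lai et al., provided polynomial decay is faster than $j^{-2}$. Theorem 4.5 shows that this threshold cannot be lowered. For Matérn kernels of fixed order in high dimension, $p=q$ approaches $2$. The label exponents then approach $1/4$ without unlabeled data, $2/5$ with passive labels, and $1/2$ with chosen labels.

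**Remark 4.8.** In a low-rank MDP with a finite feature class $\Phi$, take $\mathcal F$ to be the union of the supremum-norm unit balls of the feature spans. Then $\mathcal E_{\mathcal F}(t)\le\log|\Phi|+d\log(3/t)$, so $\log|\Phi|$ enters only through (6). Without unlabeled data, $\Omega(CH^2\log|\Phi|/\epsilon^2)$ labeled trajectories can be necessary even at rank two (Appendix B.4).

Algorithm 1 is not computationally efficient. Algorithm 2, given in Appendix A.2, runs in polynomial time.

**Proposition 4.9.** Consider the kernel case with finite $\mathcal Z$ and passive labels. Suppose each $r_h$ has norm at most $\mathscr S$ in an RKHS on $\mathcal S$ with features $\|\varphi(s)\|\le1$. For every $(\theta,K)$-envelope and every $C$-covered $\pi$, Algorithm 2 satisfies
$$\mathbb E[V_1^\pi-V_1^{\hat\pi}]\le\Gamma_1H\Big(\theta+\sqrt{2CK/N_1}\Big)+2\Gamma_2\sum_h\mathbb E\,\mathbb E_\pi\|\phi(z_h)\|_{\Sigma_h^{-1}}+H\delta .$$
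Here $\Sigma_h$ is the regularized Gram operator of the $h$-th unlabeled fold. Up to logarithms of $H|\mathcal Z|/\delta$, we have $\Gamma_1\lesssim1+\mathscr S$ and $\Gamma_2\lesssim R(H+\mathscr S)$.

*Proof.* See Appendix B.5. ∎

The second term has the form of the transition term of Lai et al. The first replaces their reward term, and it is parametric in the setting of Corollary 4.6(b).

## 5 Conclusion

For state-based rewards, unlabeled transitions improve the exponent of the label complexity. Bellman closure forces the transition laws to overlap, and this overlap can be exploited without estimating those laws.

Three points remain unsettled. Our bounds on the total sample size $N$ do not match in $H$. For $p>q+2$, we do not know the least $N$ at which the optimal label count becomes attainable. We also have no polynomial-time algorithm for the full rate of Theorem 4.5.

## A Pessimistic Planning

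### A.1 The Planning Step of Algorithm 1

Let $\Pi_0$ contain one greedy decision rule for each average of $J$ elements of $\mathcal F_\beta$. Then $\log|\Pi_0|\le J\mathcal E_{\mathcal F}(\beta)$. Let $\Pi$ be the set of policies whose rule at each step is a mixture of rules in $\Pi_0$.

Given $\pi\in\Pi$ and $f_h,g_h\in\mathcal F$, put
$$Q_h=f_h+(H-h)g_h,\qquad V_h(s)=\langle Q_h(s,\cdot),\pi_h(\cdot|s)\rangle,\qquad V_{H+1}=0 .$$
Call $(f_h,g_h)_h$ a **critic** for $\pi$ if, for all $h$ and $B\in\mathcal B$,
$$\big|\hat{\mathbb E}[1_B(z)(f_h(z)-\hat r_h(s'))]\big|\le84\alpha M(B),\tag{7}$$
$$\big|\hat{\mathbb E}[1_B(z)((H-h)g_h(z)-V_{h+1}(s'))]\big|\le4\alpha M(B).\tag{8}$$
Let $\underline V(\pi)$ be the infimum of $V_1(s_0)$ over critics for $\pi$. The output $\hat\pi$ maximizes $\underline V$ over $\Pi$ to within $\epsilon$.

### A.2 A Polynomial-Time Variant

Let $L_0=\log(12H|\mathcal Z|/\delta)$, $n_e=\lceil6L_0\rceil$ and $L_1=L_0+\log n_e$. Set
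$$\Gamma_0=\mathscr S+\sqrt{2L_0},\qquad\Gamma_1=\Gamma_0(1+\sqrt{2L_1}),\qquad\Gamma_2=(H+\Gamma_1)(R+\sqrt{2L_1}).$$
All ridge penalties equal one.

> **Algorithm 2: Pessimism after the backup**
> 1. Fit $\hat r_h$ by kernel ridge regression on the labeled states. Let $\Lambda_h=I+\sum\varphi(s')\varphi(s')^\top$, summed over these states.
> 2. For $j\le n_e$, put $\tilde r_{h,j}=\hat r_h+\Gamma_0\xi_{h,j}$. The $\xi_{h,j}$ are independent centered Gaussian processes with covariance $\varphi(s)^\top\Lambda_h^{-1}\varphi(\bar s)$.
> 3. Split the unlabeled trajectories into $H$ folds. Let $\hat{\mathbb P}_hv$ be the ridge regression of $v(s')$ on $z$ in fold $h$, with $\Sigma_h=I+\sum\phi(z)\phi(z)^\top$.
> 4. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, let $\hat Q_h(z)$ be
> $$\min_j\hat{\mathbb P}_h(\tilde r_{h,j}+\hat V_{h+1})(z)-\Gamma_2\|\phi(z)\|_{\Sigma_h^{-1}},$$
> clipped to $[0,H-h+1]$. Let $\hat\pi_h$ be greedy and $\hat V_h=\max_a\hat Q_h(\cdot,a)$.

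The Gaussian processes need to be sampled only at logged states.

## B Proof of Main Results

### B.1 Proof of Proposition 4.2

Fix $h$. For points $z_1,\dots,z_n$, let $\nu_n$ be the smallest measure that is at least every $\mathcal P(\cdot|z_i)$. Partition $\mathcal S$ into $A_1,\dots,A_n$ according to which of these laws has the largest density. Then
$$\nu_n(\mathcal S)=\operatorname{tr}T,\qquad T_{ij}=\mathcal P(A_j|z_i).$$
The matrix $T$ is stochastic, so its eigenvalues have modulus at most one.

Choose the points greedily, starting from $\nu_0=0$. While some $z$ has $(\mathcal P(\cdot|z)-\nu_n)_+(\mathcal S)>\theta$, append it. Each step adds mass more than $\theta$, so $\operatorname{tr}T\ge n\theta$. It suffices to prove $\operatorname{tr}T\le K$ at every stage. The process then stops, and its last measure is an envelope.

(a) Fix $t\in(0,1]$. Let $U\subset\mathbb R^n$ be the real invariant subspace belonging to the eigenvalues of modulus at least $t$, counted with algebraic multiplicity. Write $n(t)=\dim U$ and $B_U=U\cap[-1,1]^n$.

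For $x\in B_U$, the vector $Tx$ lists the values of $\mathbb P(\sum_jx_j1_{A_j})\in\mathcal F$ at the points $z_i$. Hence $TB_U$ is covered by $e^{\mathcal E_{\mathcal F}(t/6)}$ cubes of radius $t/6$, and so by as many translates of $(t/3)B_U$ within $U$. Comparing volumes in $U$ gives
$$t^{n(t)}\le|\det(T|_U)|\le e^{\mathcal E_{\mathcal F}(t/6)}(t/3)^{n(t)} .$$
Thus $n(t)\le\mathcal E_{\mathcal F}(t/6)$. Summing the moduli of the eigenvalues,
$$\operatorname{tr}T\le\int_0^1n(t)\,dt\le\frac{n\theta}2+\int_{\theta/2}^1\mathcal E_{\mathcal F}(t/6)\,dt .$$
Since $n\theta\le\operatorname{tr}T$, the claim follows.

(b) The matrix $T$ has at most $d$ nonzero eigenvalues, so $\operatorname{tr}T\le d$.

(c) Put $e_j=\sqrt{\sigma_j}\psi_j$ and $v_j=\sum_ie_j(z_i)1_{A_i}$. Expanding each $\mathbb P1_{A_i}$ in the basis gives
$$\operatorname{tr}T=\sum_j\langle\mathbb Pv_j,e_j\rangle_{\mathcal H_k}\le R\sum_j\|v_j\|_\infty\le RC_\psi\sum_j\sqrt{\sigma_j}.$$

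(d) Apply Lemma C.2 to $\mathbb P:C(\mathcal S)\to\mathcal H_k$. It gives a probability measure $\nu$ such that
$$|\mathbb Pv(z)|\le\|\mathbb Pv\|_{\mathcal H_k}\le\sqrt2R\|v\|_{L^2(\nu)}$$
for all continuous $v$ and all $z$. By Riesz representation, $\mathcal P(\cdot|z)$ has a density whose $L^2(\nu)$ norm is at most $\sqrt2R$. ∎

### B.2 Proof of Proposition 4.3

Fix $h$ and write $\bar M(B)=\mu(B)+1/C$. We omit the argument $B$ when it is clear.

**Lemma B.1.** With probability at least $1-\delta/(2H)$, a scheme satisfying (1)–(3) exists, and the following hold for all $B\in\mathcal B$.

(i) $\bar M/2\le M\le2\bar M$.

(ii) $|(\hat{\mathbb E}-\mathbb E)[1_Bf]|\le4\beta M$ for all $f\in\mathcal F$.

(iii) $|\hat{\mathbb E}[1_B(z)(v(s')-\mathbb Pv(z))]|\le4\beta M$ for $v=r$, and for every convex combination $v$ of functions $s\mapsto f(s,\pi_0(s))$ with $f\in\mathcal F$ and $\pi_0\in\Pi_0$.

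*Proof.* The class $\mathcal F$ contains the constants in $[-1,1]$, so $\mathcal E_{\mathcal F}(\beta)\ge\log(1/\beta)$. Hence $\log|\mathcal B|\le3\mathcal E_{\mathcal F}(\beta)+\log3$. Let $L$ be a large absolute multiple of $J\mathcal E_{\mathcal F}(\beta)+\iota$, which pays for the union bounds below. Take $c_0$ large relative to this multiple.

*Claims (i)–(iii).* If $|X|\le1_B(z)$, then Lemma C.1 and (6) give $|(\hat{\mathbb E}-\mathbb E)X|\le\beta\bar M/2$ with probability $1-2e^{-L}$. Apply this to $1_B$, to $1_Bf$, and to $1_B(v-\mathbb Pv)/2$, with $f$ restricted to $\mathcal F_\beta$. The first application gives (i). Passing from the net to $\mathcal F$ costs at most $3\beta M$ in (ii) and $2\beta M$ in (iii). Claim (iii) extends to convex combinations by linearity.

*A population scheme.* Let $\nu$ be the envelope measure. Let $\ell$ be the density of its absolutely continuous part with respect to $\mu'$, and let the $\mu'$-null set $S_0$ carry its singular part. Let $\omega_z$ be a jointly measurable density of the absolutely continuous part of $\mathcal P(\cdot|z)$ with respect to $\nu$. Take $\lambda=\mu$ and define the following functions of $s'$.

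| | $G$ | $u$ | $w(z,\cdot)$ |
|---|---|---|---|
| passive | $\{\ell\le CK/\alpha\}\setminus S_0$ | $1$ | $\ell1_G\min(\omega_z,1)$ |
| chosen | $\{\ell\le C/\alpha\}\setminus S_0$ | $\ell1_G/2$ | $2\min(\omega_z,K/\alpha)$ |

In both cases $w\le W$, and Markov's inequality gives $\mu'(G^c)\le\alpha/C$. Moreover, $u\,w(z,\cdot)\,\mu'$ is the restriction to $G$ of a measure that is at most $\mathcal P(\cdot|z)$ and has mass at least $1-\theta$. For passive labels this is the definition of an envelope. For chosen labels it follows from
$$\int(\omega_z-K/\alpha)_+\,d\nu\le\frac\alpha K\int\omega_z^2\,d\nu\le\alpha .$$

Let $g_B(s')=\Pr(z\in B\mid s')$ under the behavior policy. Integrating the domination above over $z\in B$ gives $uw_B\le g_B$ almost surely. Define $x_B=g_B-uw_B\in[0,1]$. Since $\theta\ge\alpha$,
$$\mathbb Ex_B\le\theta\mu(B)+\mu'(G^c)\le\theta\bar M .$$

Next put $v_B=W^{-1}u\int_Bw(z,\cdot)^2\mu(dz)$, so that $0\le v_B\le uw_B\le1$. For passive labels, $w\le\ell$ gives $v_B\le\ell/W$, and so $\mathbb Ev_B\le\alpha/C$. For chosen labels, $\mathbb Ev_B\le2K\mu(B)/W=\alpha\mu(B)$. In both cases $\mathbb Ev_B\le\alpha\bar M$.

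Evaluate these functions at the logged states. The second part of Lemma C.1 gives $\hat{\mathbb E}x_B\le2\theta\bar M$ and $\hat{\mathbb E}v_B\le2\alpha\bar M$. For chosen labels, applying it to $2\alpha u/C$ also gives $\hat{\mathbb E}u\le1$. Each of these fails with probability at most $e^{-N\alpha/(3C)}\le e^{-L}$. Together with (i), they prove (1) and (2).

*Condition (3).* Put $\zeta=1_B(z)-g_B(s')$. Then $|\zeta|\le1$, $\mathbb E[\zeta|s']=0$, $\mathbb E\zeta^2\le\bar M$ and $\mathbb E|\zeta|\le2\bar M$. Lemma C.1 and (i) give $\hat{\mathbb E}|\zeta|\le8M$.

Let $I=\lceil\log_2(1/\alpha)\rceil$ and $\mathcal E_i=\mathcal E_{\mathcal R}(2^{-i})$. For $\rho\in\mathcal R$ and $0\le i\le I$, let $\rho_i$ be its nearest point in $\mathcal R_{2^{-i}}$, and let $\rho_{-1}=0$. There are at most $e^{2\mathcal E_i}$ increments $\rho_i-\rho_{i-1}$, each of norm at most $3\cdot2^{-i}$. Apply Bernstein's inequality to each product $\zeta\,(\rho_i-\rho_{i-1})$ at level $2\mathcal E_i+i+L$. Monotonicity of the entropy gives
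$$\sum_{i\le I}2^{-i}\sqrt{\mathcal E_i}\le2\sqrt D,\qquad\sum_{i\le I}2^{-i}\mathcal E_i\le2^I\cdot4D\le8D/\alpha .$$
Hence, uniformly in $\rho$ and $B$,
$$|\hat{\mathbb E}[\zeta\rho_I]|\lesssim\sqrt{\frac{\bar M(D+L)}N}+\frac{D/\alpha+L}N .$$
By (6) and $\bar M\ge1/C$, the left side is at most $\alpha M$. Finally, $|\hat{\mathbb E}[\zeta(\rho-\rho_I)]|\le\alpha\hat{\mathbb E}|\zeta|\le8\alpha M$. This proves (3). ∎

Now condition on the shuffled trajectories and on any feasible scheme chosen in Step 2. For passive labels, the labeled positions form a uniform $N_1$-subset of $[N]$, because the trajectories are independent and identically distributed.

**Lemma B.2.** If $v\in[0,\infty)^N$ and $|\eta|\max_\tau v_\tau\le1$, then
$$\mathbb E\exp\{\eta N_1(Y(v)-\hat{\mathbb E}[uvr])\}\le\exp\{4\eta^2N_1\hat{\mathbb E}[uv^2]\}.$$

*Proof.* Let $\Psi_\tau=\mathbb Ee^{\eta v_\tau y}$ for a label $y$ of transition $\tau$. With $x=\eta v_\tau\in[-1,1]$ and $r_\tau=r(s'_\tau)$,
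$$\Psi_\tau\le e^{xr_\tau+x^2/2}\le(1+xr_\tau+x^2)(1+x^2)\le1+xr_\tau+4x^2 .$$
For chosen labels, $\mathbb Ee^{\eta N_1Y(v)}=(1+\hat{\mathbb E}[u(\Psi-1)])^{N_1}$. For passive labels, this expectation is the average of $\prod\Psi_\tau$ over all $N_1$-subsets. By Maclaurin's inequality it is at most $(\hat{\mathbb E}\Psi)^{N_1}$. In both cases, conclude with $1+t\le e^t$. ∎

**The true reward satisfies (4).** Let $\delta'=\delta/(4H)$, and put
$$\xi(z)=Y(w(z,\cdot))-\hat{\mathbb E}[uw(z,\cdot)r],\qquad X(z)=\frac{N_1}W|\xi(z)|-\frac{4N_1}{W^2}\hat{\mathbb E}[uw(z,\cdot)^2].$$
Lemma B.2 with $\eta=\pm1/W$ gives $\mathbb Ee^{X(z)}\le2$. Thus $\int e^Xd\lambda\le2/\delta'$ with probability $1-\delta'$. This single event controls every $B$, so the labels pay no union bound over $\mathcal B$.

Set $x_0=\log(2C/\delta')$. From $X\le x_0+e^{X-x_0}$ we obtain $\int_BX\,d\lambda\le x_0\lambda(B)+1/C$. By (1), (2) and the assumption on $N_1$,
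$$\int_B|\xi|\,d\lambda\le16\alpha M+\frac W{N_1}(2x_0+1)M\le17\alpha M .$$
This implies (4) for $r$.

**The true reward satisfies (5).** Apply Lemma B.2 with $v=1_A$ and $\eta=\pm\gamma/4$, and take a union bound. With probability $1-\delta'$, every deviation in (5) is at most
$$\gamma\hat{\mathbb E}1_A+\frac{4\,(2\mathcal E_{\mathcal R}(\gamma)+\log(2/\delta'))}{\gamma N_1}.$$
The last term is at most $\alpha/C$, since $\gamma=\alpha/\theta$ and $K\ge1\ge\theta$.

**Every accepted reward is accurate.** Let $e=\hat r-r$. Subtracting (4) for $r$ from (4) for $\hat r$ gives $|\hat{\mathbb E}[uw_Be]|\le34\alpha M$. We also claim that
$$\hat{\mathbb E}(|e|-6\gamma)_+\le4\alpha/C.\tag{9}$$
For chosen labels $\gamma=1$, so (9) is trivial. For passive labels, let $\rho,\rho'\in\mathcal R_\gamma$ approximate $\hat r,r$, and take $A=\{\rho-\rho'>4\gamma\}$. Then $e>2\gamma$ on $A$, and $e\le6\gamma$ off $A$. Using (5) for both functions,
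$$\hat{\mathbb E}(e-6\gamma)_+\le\hat{\mathbb E}[1_A(e-2\gamma)]\le2\alpha/C .$$
The same argument applies to $-e$, which proves (9).

By (1) and (9), $|\hat{\mathbb E}[x_Be]|\le24\gamma\theta M+4\alpha/C\le28\alpha M$. Applying (3) to $\hat r$ and to $r$ now gives
$$|\hat{\mathbb E}[1_Be]|\le(18+34+28)\alpha M=80\alpha M .$$
The failure probabilities sum to at most $\delta$ over the $H$ steps. ∎

### B.3 Proof of Theorem 4.4

We work on the event constructed in Appendix B.2, on which both Lemma B.1 and Proposition 4.3 hold.

**Lemma B.3.** Let $f,f'\in\mathcal F$ and $b\ge\beta$. Suppose $|\hat{\mathbb E}[1_B(f-f')]|\le bM(B)$ for all $B\in\mathcal B$. Then $\int(f-f')\,d\tilde\mu\le41b$ for every probability measure $\tilde\mu\le C\mu$.

*Proof.* Lemma B.1 gives $\mathbb E[1_B(f-f')]\le18b\bar M(B)$. Let $j$ be the least integer with $j\beta\ge18b+2\beta$. Let $B$ be the set where the net point of $f$ exceeds that of $f'$ by more than $j\beta$. This set is empty or belongs to $\mathcal B$. We have $f-f'>18b$ on $B$, and $f-f'\le23b$ off $B$. Therefore
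$$\mathbb E(f-f'-23b)_+\le\mathbb E[1_B(f-f'-18b)]\le18b/C .$$
The claim follows from $\tilde\mu\le C\mu$. ∎

**Lemma B.4.** For every policy $\pi$ there is $\bar\pi\in\Pi$ such that
$$\mathbb E_\pi\langle f(s_h,\cdot),\pi_h(\cdot|s_h)-\bar\pi_h(\cdot|s_h)\rangle\le4\beta\qquad(h\in[H],\ f\in\mathcal F).$$

*Proof.* We first show that every $\bar f$ in the convex hull of $\mathcal F_\beta$ admits a mixture of rules in $\Pi_0$ that is within $2\beta$ of greedy at each state. If $\mathcal F$ is convex, use the greedy rule of a net point near $\bar f$. Otherwise, use the greedy rule of the average $\tilde f$ of $J$ independent net elements with mean $\bar f$. The sub-Gaussian maximal inequality gives
$$\mathbb E\max_a|\tilde f-\bar f|(s,a)\le\sqrt{2\log(2|\mathcal A|)/J}\le\beta .$$

For each $h$, apply the minimax theorem to the finite game on $\Pi_0\times\mathcal F_\beta$. It yields one mixture with loss at most $2\beta$ against all of $\mathcal F_\beta$. Passing to $\mathcal F$ adds $2\beta$. ∎

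For any policy in $\Pi$, any $f_{h+1},g_{h+1}\in\mathcal F$ and any $h<H$, the function $V_{h+1}/(H-h)$ is a convex combination of the kind in Lemma B.1(iii). Hence
$$|\hat{\mathbb E}[1_B(\mathbb P_hV_{h+1}(z)-V_{h+1}(s'))]|\le4\alpha M .\tag{10}$$
Lemma B.1(iii) and Proposition 4.3 also give
$$|\hat{\mathbb E}[1_B(\mathbb P_hr_h(z)-\hat r_h(s'))]|\le84\alpha M .\tag{11}$$

*Pessimism.* Let $\pi'\in\Pi$. By (10) and (11), the functions $f_h=\mathbb P_hr_h$ and $g_h=\mathbb P_hV^{\pi'}_{h+1}/(H-h)$, with $g_H=0$, form a critic for $\pi'$. Thus $\underline V(\pi')\le V_1^{\pi'}$.

*Tightness.* Let $\pi$ be $C$-covered, let $\bar\pi$ be given by Lemma B.4, and take any critic for $\bar\pi$. Telescoping along the trajectory of $\pi$ gives
$$V_1^\pi-V_1(s_0)=\sum_h\mathbb E_\pi\big[(\mathbb P_h(r_h+V_{h+1})-Q_h)(z_h)\big]+\sum_h\mathbb E_\pi\langle Q_h(s_h,\cdot),\pi_h-\bar\pi_h\rangle.\tag{12}$$
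By (7), (11) and Lemma B.3 with $b=168\alpha$,
$$\mathbb E_\pi[\mathbb P_hr_h-f_h]\le41\cdot168\,\alpha .$$
For $h<H$, by (8), (10) and Lemma B.3 with $b=8\alpha/(H-h)$,
$$\mathbb E_\pi[\mathbb P_hV_{h+1}-(H-h)g_h]\le41\cdot8\,\alpha .$$
This term vanishes for $h=H$. By Lemma B.4, each term of the second sum in (12) is at most $4H\beta=4\alpha$.

It follows that $\underline V(\bar\pi)\ge V_1^\pi-O(\epsilon)$. Finally,
$$V_1^{\hat\pi}\ge\underline V(\hat\pi)\ge\underline V(\bar\pi)-\epsilon\ge V_1^\pi-c_1\epsilon .\qquad∎$$

### B.4 Proof of Theorem 4.5 and the Lower Bounds

**Upper bound.** The class $\mathcal F$ is convex, so $J=1$. Apply Proposition 4.2(a).

- If $q<1$, take $\theta=\alpha$. Then $K=O(1)$.
- If $q=1$, take $\theta=\alpha$. Then $K=O(\log(e/\alpha))$.
- If $q>1$, take $\theta=\alpha^{p/(p+q)}$. Then $K\lesssim\theta^{1-q}=\alpha^{-\kappa}$ and $\theta\mathcal E_{\mathcal R}(\alpha/\theta)\lesssim\theta^{1+p}\alpha^{-p}=\alpha^{-\kappa}$.

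Moreover, $D\lesssim\alpha^{2-p}$ for $p>2$, and $D\lesssim\log^2(e/\alpha)\lesssim\alpha^{-q}$ for $p\le2$. Theorem 4.4, applied with $\epsilon/c_1$, proves (a).

**Common construction.** Take the constant $c_*$, the bumps $b_j,b_j'$ and the points $\mathsf x_j,\mathsf y_j$ ($j\le S$) from Lemma C.4. Put $\Delta=18\epsilon/H$ and assume $\Delta\le c_*^2$. The label noise is standard Gaussian, and the data start at $s_0$.

Each odd step has reward $1/2$ and moves to a uniformly random $\mathsf x_j$. The even steps depend on signs $\chi_{h,j}\in\{\pm1\}$, in such a way that action 1 has advantage $\Delta\chi_{h,j}$ over action 0 at $\mathsf x_j$.

The behavior policy plays 0 at odd steps, and plays 1 with probability $1/C$ at even steps. The optimal policy that plays 0 at odd steps is $C$-covered. Indeed, its likelihood ratio at an even step is at most $C$, and the next step resets the state.

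We use Assouad's argument with uniform signs. Suppose the KL divergence caused by flipping one sign, averaged over $\chi,h,j$, is at most $1/8$. Pinsker's and Jensen's inequalities bound the average total variation by $1/4$. The output then plays the wrong action with average probability at least $3/8$.

Thus $\operatorname{SubOpt}/(\lfloor H/2\rfloor\Delta)$ lies in $[0,1]$ and has mean at least $3/8$. It exceeds $1/6$ with probability at least $1/4$. Since $\lfloor H/2\rfloor\ge H/3$, some instance has $\operatorname{SubOpt}>\epsilon$ with probability at least $1/4$.

**Family I: unknown rewards.** Let $\theta=c_*S^{-1/q}$ and $\gamma=\Delta/\theta$. At an even step, $(s,a)$ moves to $\mathsf y_j$ with probability $a\theta b_j(s)$, and otherwise to $\mathsf x_1$. The reward is
$$r_h=\tfrac12+\gamma\sum_j\chi_{h,j}b_j' .$$
Closure holds by Lemma C.4, because
$$\mathbb P_hv(s,a)=v(\mathsf x_1)+a\theta\sum_j(v(\mathsf y_j)-v(\mathsf x_1))\,b_j(s).$$
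The reward lies in $\mathcal R$ provided $\Delta\le c_*^2S^{-1/p-1/q}$.

The transitions do not depend on $\chi$. With passive labels, flipping one sign gives KL divergence
$$N_1\cdot\frac\theta{CS}\cdot2\gamma^2=\frac{2N_1\Delta^2}{CS\theta}.$$
Success therefore requires $N_1\gtrsim CS^{1-1/q}/\Delta^2$. Take $S=1$ if $q\le1$, and $S=\lfloor(c_*^2/\Delta)^{pq/(p+q)}\rfloor$ if $q>1$. This gives $N_1\gtrsim C\Delta^{-2-\kappa}$.

With chosen labels, the divergence is $2\gamma^2$ times the expected number of requests at $(h,\mathsf y_j)$. Its average over $j$ is at most $2\gamma^2N_1/S$. Taking $S=1$ gives $N_1\gtrsim\Delta^{-2}$.

**Family II: unknown transitions.** By Lemma C.4 with $S=1$, fix $r\in\mathcal R$ and two states with $r(\mathsf y)-r(\mathsf y')=c_*$. Use this reward at all even steps. Now let $\theta=\Delta/c_*$ and $S=\lfloor(c_*^2/\Delta)^q\rfloor$. At an even step, move to $\mathsf y$ with probability
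$$\tfrac12+a\theta\sum_j\chi_{h,j}b_j(s),$$
and otherwise to $\mathsf y'$. Since $\theta\le c_*S^{-1/q}\le1/4$, closure holds. Labels carry no further information, and flipping one sign gives divergence at most $16N\theta^2/(CS)$. Success requires $N\gtrsim C\Delta^{-2-q}$. This proves (b).

**Finite versions.** Restrict the state space to the $2S$ marked points, let the bumps be indicators, and allow all rewards in $[0,1]$.

Family I with $\theta=1$ has rank at most $S+1$. It satisfies closure for the identity kernel with $R^2=4S$. The divergences above give $N_1\gtrsim CS/\Delta^2$ for passive labels and $N_1\gtrsim S/\Delta^2$ for chosen labels. This proves the optimality claims of Corollary 4.6.

Family II, now with arbitrary $S$, has rank two. Its features $(1,a\sum_j\chi_jb_j(s))$ lie in a class of size $2^S$, and it requires $N\gtrsim CS/\Delta^2$. This proves the claim in Remark 4.8. ∎

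### B.5 Proof of Proposition 4.9

For a nonnegative measure $P$ on $\mathcal S$, let $\varsigma_h(P)=\|\int\varphi\,dP\|_{\Lambda_h^{-1}}$, which is at most $P(\mathcal S)$. Consider the transition laws and the point masses, at most $2|\mathcal Z|$ measures per step.

Lemma C.3 gives $|\int(\hat r_h-r_h)\,dP|\le\Gamma_0\varsigma_h(P)$ except with probability $2e^{-L_0}$. Given the labeled data, the variables $\int\xi_{h,j}\,dP$ are independent $N(0,\varsigma_h(P)^2)$. Except with probability $0.842^{n_e}\le e^{-L_0}$, one of them is at most $-\varsigma_h(P)$. Except with probability $2e^{-L_0}$, all have modulus at most $\sqrt{2L_1}\,\varsigma_h(P)$. On these events,
$$\min_j\int\tilde r_{h,j}\,dP\le\int r_h\,dP,\qquad\max_j\Big|\int(\tilde r_{h,j}-r_h)\,dP\Big|\le\Gamma_1\varsigma_h(P).$$

Each target $\tilde r_{h,j}+\hat V_{h+1}$ is then bounded by $H+\Gamma_1$, and it is independent of fold $h$. By Lemma C.3 at level $L_1$, its regression error at $z$ is at most $\Gamma_2\|\phi(z)\|_{\Sigma_h^{-1}}$. The total failure probability is at most $12H|\mathcal Z|e^{-L_0}=\delta$. Outside this event,
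$$0\le\mathbb P_h(r_h+\hat V_{h+1})(z)-\hat Q_h(z)\le\Gamma_1\varsigma_h(\mathcal P_h(\cdot|z))+2\Gamma_2\|\phi(z)\|_{\Sigma_h^{-1}} .$$
Apply the identity (12) to $\hat Q$, first along $\hat\pi$ and then along $\pi$. Since $\hat\pi$ is greedy, $V_1^\pi-V_1^{\hat\pi}$ is at most the sum over $h$ of the $\mathbb E_\pi$-means of the right side.

It remains to bound $\varsigma_h$. For $z$ with $\mu_h(z)>0$, put $P_z=\mathcal P_h(\cdot|z)\wedge\nu$ and $w_z=dP_z/d\mu_h'$. Then $\varsigma_h(\mathcal P_h(\cdot|z))\le\theta+\varsigma_h(P_z)$. Use the ridge identity
$$\|x\|^2_{\Lambda_h^{-1}}=\min_{c\in\mathbb R^{N_1}}\Big\{\|c\|^2+\Big\|x-\sum_ic_i\varphi(s_i')\Big\|^2\Big\}$$
with $x=\int\varphi\,dP_z$ and $c_i=w_z(s_i')/N_1$. The sum is an unbiased estimate of $x$, so
$$\mathbb E\,\varsigma_h(P_z)^2\le\frac2{N_1}\int w_z^2\,d\mu_h'.$$
By coverage,
$$\mathbb E_\pi\int w_{z_h}^2\,d\mu_h'\le C\sum_{s':\,\mu_h'(s')>0}\frac{\nu(s')\sum_z\mu_h(z)\mathcal P_h(s'|z)}{\mu_h'(s')}\le CK .$$
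Jensen's inequality completes the proof, with $H\delta$ accounting for the failure event. ∎

## C Supporting Lemmas

**Lemma C.1 (Bernstein and Chernoff; see Boucheron et al., 2013).** Let $\hat{\mathbb E}$ average $N$ independent copies of $X$.

- If $|X|\le1$ and $\mathbb EX^2\le b$, then $|(\hat{\mathbb E}-\mathbb E)X|\le\sqrt{2bL/N}+2L/N$ with probability at least $1-2e^{-L}$.
- If $X\in[0,1]$ and $\mathbb EX\le b$, then $\hat{\mathbb E}X\le2b$ with probability at least $1-e^{-Nb/3}$.

**Lemma C.2 (Little Grothendieck theorem; Pisier, 2012, Section 5).** Let $\mathcal S$ be compact, and let $T$ be a bounded linear map from $C(\mathcal S)$ to a real Hilbert space. There is a probability measure $\nu$ on $\mathcal S$ such that $\|Tv\|\le\sqrt{\pi/2}\,\|T\|\,\|v\|_{L^2(\nu)}$ for all $v\in C(\mathcal S)$.

**Lemma C.3 (Fixed-design ridge regression).** Let $\hat f$ be the ridge estimate of $f$ with unit penalty, features $\phi_i$, and independent centered $\sigma$-sub-Gaussian noise $\varepsilon_i$. Let $\Lambda=I+\sum_i\phi_i\phi_i^\top$. For each fixed $x$, with probability at least $1-2e^{-L}$,
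$$|\langle x,\hat f-f\rangle|\le(\|f\|+\sigma\sqrt{2L})\,\|x\|_{\Lambda^{-1}} .$$

*Proof.* We have $\hat f-f=\Lambda^{-1}(\sum_i\varepsilon_i\phi_i-f)$. The bias term is at most $\|f\|\,\|x\|_{\Lambda^{-1}}$. The noise term is sub-Gaussian with parameter $\sigma\|x\|_{\Lambda^{-1}}$, since $\sum_i\langle x,\Lambda^{-1}\phi_i\rangle^2\le\|x\|^2_{\Lambda^{-1}}$. ∎

**Lemma C.4 (Bumps).** In Example 3.2 there is $c_*\in(0,1/4]$ with the following property. For every $S\ge1$ there are $[0,1]$-valued functions $b_j,b_j'$ ($j\le S$) with pairwise disjoint supports, and points with $b_j(\mathsf x_j)=b_j'(\mathsf y_j)=1$, such that:

- $(s,a)\mapsto c+a\sum_jc_jb_j(s)$ lies in $\mathcal F$ whenever it is bounded by one, $|c|\le1$ and $|c_j|\le2c_*S^{-1/q}$;
- $\frac12+\sum_jc_jb_j'$ lies in $\mathcal R$ whenever $|c_j|\le c_*S^{-1/p}$.

*Proof.* Rescale one smooth bump to $2S$ disjoint cubes with sides of order $S^{-1/m}$. For integer $t$, the derivatives of order at most $t$ of a linear combination are $O(S^{t/m}\max_j|c_j|)$. Interpolation gives the same bound for Hölder and Sobolev norms of any order $t>0$. Take $t=m/q$ and $t=m/p$. The constant terms use at most half of each radius, so a small enough $c_*$ works. ∎
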